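# Solving Stochastic Variational Inequalities without a Growth Condition on the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained stochastic variational inequalities that satisfy the weak Minty condition with $\rho<1/L$. The best known bound for making the expected residual at most $\varepsilon$ is $\widetilde O(\varepsilon^{-4})$ oracle calls in expectation. It requires the variance to grow at most quadratically, with a known coefficient. We show that no growth condition on the variance is needed. One algorithm, given no problem constants, has complexity $O(\varepsilon^{-4}\log(1/\varepsilon))$ for every unbiased oracle whose variance is bounded on bounded sets. A second version has complexity $O(\varepsilon^{-4})$ for all polynomial growth rates at once. We also determine exactly when the logarithm is necessary. For a family of growth rates, the optimal complexity is of order $\varepsilon^{-4}$ if a single function dominates the family, and of order $\varepsilon^{-4}\log(1/\varepsilon)$ otherwise.

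## 1 Introduction

We consider the stochastic variational inequality (SVI)

$$\text{find } z^\star\in\mathbb R^d\ \text{ such that }\ 0\in G(z^\star)+\partial r(z^\star).\tag{1.1}$$

Here $r$ is proper, closed and convex, and $G:\mathbb R^d\to\mathbb R^d$ is available through an unbiased oracle $\widetilde G$. The main example is $\min_x\max_y f(x,y)+r_1(x)-r_2(y)$, for which $G=(\nabla_xf,-\nabla_yf)$ and $r(x,y)=r_1(x)+r_2(y)$.

**Variance assumptions.** On an unbounded domain the variance of $\widetilde G$ is rarely bounded. Alacaoglu and Kim [2] therefore work under the Blum–Gladyshev condition

$$\mathbb E\|\widetilde G(z)-G(z)\|^2\le B^2\|z-z_0\|^2+\sigma_0^2,\tag{BG}$$

where $z_0$ is the initial point. This covers bilinear problems, but it can fail with a single nonlinear constraint. For the constraint $\mathbb E\langle a,x\rangle^2\le1$ with multiplier $y$, the sampled Lagrangian operator contains $y\langle a,x\rangle a$. Its variance can grow like $\|z\|^4$, and its mean is not globally Lipschitz.

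We call any nondecreasing function $\sigma:[0,\infty)\to[1,\infty)$ an *envelope*, and we require only that

$$\mathbb E\|\widetilde G(z)-G(z)\|^2\le\sigma(\|z-z_0\|)^2.\tag{1.2}$$

An oracle has an envelope if and only if its variance is bounded on bounded sets. Our algorithms are not told the envelope.

**Notation.** We write $\mathbb B(t)$ for the closed ball of radius $t$ around $z_0$, and $\operatorname{clip}_\lambda$ for the projection onto $\{v:\|v\|\le\lambda\}$. We set $[t]_a^b=\min\{b,\max\{a,t\}\}$ and $\operatorname{prox}_r(z)=\arg\min_x r(x)+\frac12\|x-z\|^2$.

**Residual.** As in [2], accuracy is measured by $\operatorname{res}(z)=\operatorname{dist}(0,G(z)+\partial r(z))$. An algorithm receives a budget $T$, makes at most $T$ oracle calls, and returns $z^{\rm out}$. It has complexity $N(\varepsilon)$ if $\mathbb E\operatorname{res}(z^{\rm out})\le\varepsilon$ for all $T\ge N(\varepsilon)$.

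**Nonmonotonicity.** In place of monotonicity we use the weak Minty condition [10, 24]:

$$\langle u,z-z^\star\rangle\ge-\rho\|u\|^2\qquad\text{for all }u\in G(z)+\partial r(z).\tag{wMVI}$$

For $L$-Lipschitz $G$, the range $\rho<1/L$ was reached in [3] under bounded variance, and in [2, Thm. 3.1] under (BG).

### 1.1 Assumptions

**Assumption 1.1.** There are constants $D,L>0$ and $0\le\rho<1/L$, and a solution $z^\star\in\mathbb B(D)$ of (1.1), with the following property. On the ball $\mathbb B(R_\star)$, where $R_\star=224D/(1-\rho L)$, the operator $G$ is $L$-Lipschitz and (wMVI) holds.

**Assumption 1.2.** There are $H>0$ and $p\ge1$ such that $\|G(z)\|\le H(1+\|z-z_0\|)^p$ for all $z$.

**Assumption 1.3.** Each oracle call uses a fresh independent seed, is unbiased, and satisfies (1.2) for some envelope $\sigma$.

Assumption 1.2 concerns the mean operator only. It lets us pass from bounds in probability to bounds in expectation.

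The hypotheses of [2, Thm. 3.1] imply all three assumptions, with $p=1$, $H=L+\|G(z_0)\|$ and $\sigma(t)=1+\sigma_0+Bt$. Constants in $O(\cdot)$ may depend on $L,\rho,D,H,p,\sigma$, but not on $d$ or $r$.

### 1.2 Contributions and Comparisons

A family $\mathcal F$ of envelopes is *dominated* if there is an envelope $\Phi$ such that $\sup_t\sigma(t)/\Phi(t)<\infty$ for each $\sigma\in\mathcal F$. The polynomially bounded envelopes form a dominated family, and so does any countable family. The family of all envelopes is not dominated.

- In Section 2, we analyze a clipped forward-backward-forward method with known constants. It uses one sample per iteration, allows every $\rho<1/L$, and needs assumptions only on a ball. It serves as our subroutine.
- In Section 3, we remove the knowledge of all constants. We obtain complexity $O(\varepsilon^{-4}\log(1/\varepsilon))$ for all envelopes at once, and $O(\varepsilon^{-4})$ for any dominated family.
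- In Section 4, we prove matching lower bounds.

For every nonempty family $\mathcal F$, the optimal complexity of an algorithm that knows $\mathcal F$, but neither $\sigma\in\mathcal F$ nor $D$, therefore has order

$$\begin{cases}\varepsilon^{-4}&\text{if $\mathcal F$ is dominated},\\ \varepsilon^{-4}\log(1/\varepsilon)&\text{otherwise.}\end{cases}$$

| | Variance growth | Lipschitz | Range of $\rho$ | Constants used | Complexity |
|---|---|---|---|---|---|
| [2, Thm. 2.1] | quadratic | global | $\rho<\frac1{12L}$ | $L,B,\rho$ | $\widetilde O(\varepsilon^{-4})$ |
| [2, Thm. 3.1] | quadratic | global | $\rho<\frac1L$ | $L,B,\rho$ | $\widetilde O(\varepsilon^{-4})$, expected |
| [2, Thm. 4.1] | quadratic | mean-square | $\rho<\frac1{16L}$ | $L,B,\rho$ | $\widetilde O(\varepsilon^{-4})$ |
| Thm. 3.1(a) | arbitrary | on a ball | $\rho<\frac1L$ | none | $O(\varepsilon^{-4}\log\frac1\varepsilon)$ |
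| Thm. 3.1(b) | any polynomial | on a ball | $\rho<\frac1L$ | none | $O(\varepsilon^{-4})$ |

*Table 1: Constrained SVIs under (wMVI) with unbounded variance.*

**Discussion of Table 1.** Under the exact hypotheses of [2, Thm. 3.1], Theorem 3.1(b) removes all logarithmic factors and the knowledge of $L,B,\rho$. It also bounds the number of calls surely rather than in expectation. Earlier work on (wMVI) with state-dependent noise [9] treats unconstrained problems with $\rho<1/(2L)$.

Since [2] appeared, the complexity for *monotone* problems has been reduced to $\widetilde O(\varepsilon^{-2})$ [1, 16, 18]. These results still require at most quadratic variance growth. Theorem 4.1 shows that their rate cannot extend to (wMVI).

Clipped methods for VIs have been analyzed under assumptions on a ball [13, 26], and Section 2 follows their localization strategy. Their parameters depend on a bound for $D$ and on the noise level in the ball. The difficulty in our setting is that neither is known. Expanding truncations [8] avoid growth conditions on the operator, but give asymptotic guarantees.

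Grid search followed by validation is a familiar route to parameter-free methods [5, 11, 17, 27], and [19] develops validation and regularization schemes for an unknown distance to the solution. Logarithmic prices of adaptation are known in statistics [20] and in stochastic convex optimization [7]. To our knowledge, neither the upper bound for arbitrary unknown variance growth nor the characterization above was known.

## 2 Results with Known Constants

### 2.1 Algorithmic Ideas

We start from the relaxed form of Tseng's forward-backward-forward method used in [2, 23]. We replace the first operator evaluation by a moving average $g_k$ of past samples, in the spirit of [6, 12]. Both updates use the same clipped vector $d_k$.

> **Algorithm 1** (Clipped FBF with averaging)
>
> **Input:** $z_0$, $g_0$, $K$, $\kappa\in(0,\frac14]$, $\eta,R,S>0$ and $h\ge1$.
>
> Set $\lambda=\eta S\sqrt{K/h}+32R/\kappa$, $\ \beta=R/(4\kappa h\lambda)$ and $\theta=\kappa^3/8$.
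>
> **For** $k=0,\dots,K-1$:
>
> 1. $x_k=\operatorname{prox}_{\eta r}(z_k-\eta g_k)$ and $s_k=(z_k-x_k)/\eta-g_k$
> 2. $d_k=\operatorname{clip}_\lambda\big(\eta(\widetilde G(x_k)-g_k)\big)$
> 3. $z_{k+1}=z_k-\theta\beta(z_k-x_k+d_k)$
> 4. $g_{k+1}=g_k+(\beta/\eta)d_k$

For any choice of parameters we have $s_k\in\partial r(x_k)$, and hence $\operatorname{res}(x_k)\le\|G(x_k)+s_k\|$.

### 2.2 Complexity Analysis

**Theorem 2.1.** *Let $z^\star\in\mathbb B(R)$ solve (1.1), and let $\eta\|g_0-G(z_0)\|\le R$. Suppose that on $X=\mathbb B(14R/\kappa)$ the operator $G$ is $L$-Lipschitz, (wMVI) holds, and the oracle is unbiased with variance at most $S^2$. Suppose also that*

$$\eta L\le1-2\kappa,\qquad\rho\le(1-\kappa)\eta.\tag{2.1}$$

*Then, with probability at least $1-e^{-h}$, the points $x_0,\dots,x_{K-1}$ lie in $X$ and*

$$\frac1K\sum_{k<K}\|G(x_k)+s_k\|^2\le\frac{2^{10}RS}{\kappa^3\eta}\sqrt{\frac hK}+\frac{2^{15}R^2}{\kappa^4\eta^2}\,\frac hK.\tag{2.2}$$

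**Remark 2.2.** Condition (2.1) holds if $4\kappa\le1-\rho L$ and $\eta L\in[1-3\kappa,1-2\kappa]$, because $(1-\kappa)(1-3\kappa)\ge1-4\kappa$. Thus every $\rho<1/L$ is covered.

As in [3], this range comes from approximating an implicit step. We compare $\eta g_k$ with the fixed point of a contraction that depends on $c_k=z_k+\theta\eta g_k$. The sample cancels in $c_{k+1}-c_k$, so the movement of this fixed point is determined before the sample is drawn. The first-order noise term in the potential is then linear, and a stopped supermartingale controls it. The proof is in Appendix B.

## 3 Results with Unknown Variance Growth

### 3.1 Algorithmic Ideas

We run Algorithm 1 with many parameter guesses and select among the outputs. Choosing the smallest estimated residual is unsafe. Far from $z_0$, the variance can be so large that a bad point looks like a solution in every sample we draw. We therefore add a penalty on the distance to $z_0$.

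The guesses are the tuples $a=(\kappa,\eta,R,S)$ with

$$\kappa\in\{\tfrac14,\tfrac18,\dots\},\qquad\eta=2^{\kappa l_1},\qquad R=2^{l_2},\qquad S=2^{l_3},\qquad l_1,l_2,l_3\in\mathbb Z.$$

The tuple $a$ has weight

$$\pi_a=\kappa\prod_{j=1}^3\frac1{3(1+|l_j|)^2}.$$

Since $\sum_a\pi_a\le\frac12$, the numbers $\pi_a/q$, over all $a$ and all $q\in\{1,2,4,\dots\}$, sum to at most $1$.

For $T\ge15$, let $m=\lfloor T^{1/9}\rfloor$. We estimate $G(x)$ by a median of means $\widehat G(x)$ [15, 22], defined as follows. Compute $m$ averages, each of $\lfloor T^{2/3}/6\rfloor$ fresh samples at $x$. Around each average, take the smallest ball that contains more than $m/2$ of the averages. Return the center of the smallest of these balls.

> **Algorithm 2** (Selection with a distance penalty)
>
> **Input:** $z_0$, $T\ge15$, $h_0\in\{1,\log T\}$, and an increasing bijection $\varphi$ of $[0,\infty)$.
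>
> 1. Set $\mu=(h_0/T)^{1/4}$ and $g_0=\widehat G(z_0)$.
> 2. For each $(a,q)$ with $\pi_a/q\ge1/m$, run Algorithm 1 with the tuple $a$, $h=qh_0$ and $K=\lfloor\pi_aT/(2q)\rfloor$. Draw $m$ of its pairs $(x_k,s_k)$ independently and uniformly.
> 3. Let $\mathcal C$ consist of the drawn pairs with $\|x-z_0\|+\|s\|\le T$, together with the default pair $(\operatorname{prox}_r(z_0),\,z_0-\operatorname{prox}_r(z_0))$.
> 4. Return the point $z^{\rm out}=x$ of a pair $(x,s)\in\mathcal C$ that minimizes
> $$\|\widehat G(x)+s\|+\mu\,\varphi(\|x-z_0\|).\tag{3.1}$$

There are at most $m$ runs, and together they use at most $T/2$ calls. There are at most $m^2+2$ evaluations of $\widehat G$, which use at most $3m^3T^{2/3}/6\le T/2$ calls. So the budget is never exceeded.

### 3.2 Complexity Analysis

Let $\sigma_\star=\sigma(R_\star)$. The leading terms below involve a constant $A$, defined in (C.1). For an absolute constant $C$, it satisfies

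$$A^4\le C\,\frac{L^2D^2\sigma_\star^2}{(1-\rho L)^9}\,\big(1+|\log L|+|\log D|+\log\sigma_\star\big)^6.\tag{3.2}$$

**Theorem 3.1.** *Under Assumptions 1.1–1.3, Algorithm 2 has the following guarantees as $T\to\infty$.*

*(a) Take $h_0=\log T$ and $\varphi(t)=t$. For every envelope $\sigma$,*

$$\mathbb E\operatorname{res}(z^{\rm out})\le\big(A\sqrt{2p+2}+R_\star\big)\Big(\frac{\log T}T\Big)^{1/4}+O(T^{-1/3}).$$

*The complexity is $O(\varepsilon^{-4}\log(1/\varepsilon))$.*

*(b) Take $h_0=1$ and fix $\varphi$. For every envelope with $\sup_t\sigma(t)e^{-\varphi(t)}<\infty$,*

$$\mathbb E\operatorname{res}(z^{\rm out})\le3\big(A+\varphi(R_\star)\big)T^{-1/4}+O(T^{-1/3}).$$

*The complexity is $O(\varepsilon^{-4})$. The choice $\varphi(t)=t$ covers all polynomially bounded envelopes, and each dominated family is covered by a single $\varphi$.*

**Remark 3.2.** The leading terms depend on the noise only through its level on $\mathbb B(R_\star)$. The variance outside this ball affects only the $T^{-1/3}$ term. On the other hand, Algorithm 2 is not single-loop, and it uses batches for initialization and validation. We have not optimized the numerical constants, the power of $1-\rho L$, or the budget at which the bounds begin to apply.

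Both parts follow from one tail bound. Put $M_q=A\sqrt q+\varphi(R_\star)$ and $\delta_T=(m^2+3)e^{-m/8}$.

**Lemma 3.3.** *Under Assumptions 1.1–1.3, there is $T_0$, depending only on $L,\rho,D,H,p,\sigma_\star$, with the following property. For $T\ge T_0$ and every $q\in\{1,2,4,\dots\}$ with $q\le\log^2T$, with probability at least $1-e^{-qh_0}-\delta_T$,*

$$\operatorname{res}(z^{\rm out})\le\mu M_q+21\,\sigma\big(\varphi^{-1}(M_q)\big)\,T^{-1/3}.\tag{3.3}$$

The idea is that the correctly tuned run produces a candidate whose score (3.1) is at most $\mu M_q$. The selected candidate has no larger score, so it lies in $\mathbb B(\varphi^{-1}(M_q))$. This ball does not grow with $T$, and on it the validation error is of lower order. The details are in Appendix C.

## 4 Lower Bounds

Let $\mathcal P(\sigma,D)$ be the class of problems, in all finite dimensions, with the following properties:

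- $r=0$, $z_0=0$, and $G$ is globally $1$-Lipschitz;
- (wMVI) holds everywhere with $\rho=0$, for a zero $z^\star$ of $G$ with $\|z^\star\|\le D$;
- the oracle satisfies Assumption 1.3 with envelope $\sigma$.

These problems satisfy Assumptions 1.1–1.3 with common constants. For a randomized algorithm with budget $T$, let $\operatorname{err}_T(\sigma,D)$ be the supremum of $\mathbb E\operatorname{res}(z^{\rm out})$ over $\mathcal P(\sigma,D)$.

### 4.1 Ideas of the Construction

Inside a ball of small radius $3\omega$ we place a fixed-point problem that cannot be solved to accuracy $\omega/64$ with $T$ queries. It is a path-following instance in the tradition of [14, 25], and is related to the Lipschitz maps without approximate fixed points of [21].

This instance violates the Minty inequality by only $O(\omega^2)$. A drift of size $O(\omega^2)$ toward a solution therefore restores the inequality. Using random rotations and Bernoulli noise as in [4], an oracle of unit variance hides the drift for all $T$ calls with probability $e^{-O(T\omega^4)}$.

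We then build two problems that look the same on this event. In the first, the solution is far from the origin, and an accurate algorithm must return a distant point. In the second, the solution is near the origin, and those distant points have residual at least $1$, concealed by large variance.

### 4.2 Complexity Analysis

**Theorem 4.1.** *Fix any randomized algorithm.*

*(a) For every envelope $\sigma$ and all $T\ge2^{36}$, we have $\operatorname{err}_T(\sigma,320)\ge T^{-1/4}/2000$.*

*(b) If $\mathcal F$ is not dominated, then there are $\sigma\in\mathcal F$ and $D>0$ such that*

$$\limsup_{T\to\infty}\Big(\frac T{\log T}\Big)^{1/4}\operatorname{err}_T(\sigma,D)\ge\frac1{2000}.$$

The proof is in Appendix D.

**Remark 4.2.** Local boundedness of the variance cannot be relaxed to pointwise finiteness. On $\mathbb R$, take Gaussian noise with variance $e^{1/|z|}$ at $z\ne0$ and variance $1$ at $0$. Consider the monotone Lipschitz operators

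$$G_\pm(z)=z-2\varepsilon\pm\tfrac12(\varepsilon-|z-2\varepsilon|)_+.$$

They satisfy $|G_+|+|G_-|\ge2\varepsilon/3$ everywhere. They differ only on $[\varepsilon,3\varepsilon]$, so the Kullback–Leibler divergence per call is at most $\varepsilon^2e^{-1/(3\varepsilon)}/2$. By Pinsker's inequality, reaching expected residual $\varepsilon/10$ on both takes $e^{\Omega(1/\varepsilon)}$ calls.

## 5 Conclusions

Weak Minty SVIs with $\rho<1/L$ can be solved with no restriction on how fast the variance grows and with no knowledge of the problem constants. The price in $\varepsilon$ is exactly one logarithmic factor, and it disappears precisely when the admissible growth rates have a common dominating function. It remains open whether a single-loop method can attain these guarantees, and what the optimal dependence on $1-\rho L$ is.

## A Preliminaries

Both facts below are standard; see [13, 26] and [15, 22]. We prove the versions that we use.

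**Fact A.1.** *Let $\|e\|\le\lambda/2$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le s^2$. Then $\zeta=\operatorname{clip}_\lambda(e+\xi)-e$ satisfies*

$$\|\zeta\|\le3\lambda/2,\qquad\mathbb E\|\zeta\|^2\le s^2,\qquad\|\mathbb E\zeta\|\le s^2/(2\lambda).$$

*Proof.* The first bound is the triangle inequality. The second holds because clipping is nonexpansive and fixes $e$. For the third, use $\mathbb E\zeta=\mathbb E(\zeta-\xi)$ and

$$\|\zeta-\xi\|=(\|e+\xi\|-\lambda)_+\le(\|\xi\|-\lambda/2)_+\le\|\xi\|^2/(2\lambda).\qquad\square$$

**Fact A.2.** *Under Assumption 1.3, for each fixed $x$, with probability at least $1-e^{-m/8}$,*

$$\|\widehat G(x)-G(x)\|\le21\,\sigma(\|x-z_0\|)\,T^{-1/3}.$$

*Proof.* Each average uses at least $T^{2/3}/12$ samples. By Chebyshev's inequality, it lies within $\varrho=2\sqrt{12}\,\sigma(\|x-z_0\|)T^{-1/3}$ of $G(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages do so with probability at least $1-e^{-m/8}$.

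In that case the selected ball has radius at most $2\varrho$ and contains one of these averages. The error is therefore at most $3\varrho$. $\square$

## B Proofs for Section 2

Assume the hypotheses of Theorem 2.1. Let $J=\operatorname{prox}_{\eta r}$ and $F=\eta G\circ\Pi_X$, where $\Pi_X$ is the projection onto $X$. Then $F$ is $(1-2\kappa)$-Lipschitz on $\mathbb R^d$.

Since $(1-2\kappa)(1+\theta)\le1-\kappa$, the map $v\mapsto F(J(c-(1+\theta)v))$ is a $(1-\kappa)$-contraction for each $c$. Denote its fixed point by $P(c)$. From

$$\|P(c)-P(c')\|\le\|c-c'\|+(1-\kappa)\|P(c)-P(c')\|$$

we see that $P$ is $(1/\kappa)$-Lipschitz. With $p^\star=F(z^\star)$, we have $z^\star=J(z^\star-p^\star)$, and hence $P(z^\star+\theta p^\star)=p^\star$.

Define

$$p_k=\eta g_k,\qquad c_k=z_k+\theta p_k,\qquad y_k=p_k-P(c_k),$$

$$e_k=F(x_k)-p_k,\qquad u_k=z_k-x_k+e_k,\qquad\zeta_k=d_k-e_k.$$

The updates become

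$$z_{k+1}=z_k-\theta\beta(u_k+\zeta_k),\qquad p_{k+1}=p_k+\beta(e_k+\zeta_k),\qquad c_{k+1}=c_k-\theta\beta(u_k-e_k).\tag{B.1}$$

If $x_k\in X$, then $u_k=\eta(G(x_k)+s_k)$.

Because $x_k=J(c_k-(1+\theta)p_k)$, the contraction property gives $\|e_k+y_k\|\le(1-\kappa)\|y_k\|$. Therefore

$$\kappa\|y_k\|\le\|e_k\|\le2\|y_k\|,\qquad2\langle e_k,y_k\rangle\le-\|e_k\|^2-\kappa\|y_k\|^2.\tag{B.2}$$

Our potential is

$$V_k=\|z_k-z^\star\|^2+\tfrac{\kappa^2}4\|y_k\|^2.$$

We write $\alpha=\kappa\beta=R/(4h\lambda)$, and note that $\beta\le1/128$.

**Lemma B.1.** *We have $V_0\le8R^2$. If $V_k\le16R^2$, then $x_k\in X$ and $\|e_k\|\le\lambda/2$.*

*Proof.* Nonexpansiveness of $J$ gives

$$\|x_k-z^\star\|\le\|z_k-z^\star\|+\|p_k-p^\star\|.$$

Initially $\|p_0-p^\star\|\le2R$. So $\|x_0-z^\star\|\le3R$ and $\|e_0\|\le\|F(x_0)-p^\star\|+\|p^\star-p_0\|\le5R$. By (B.2), $V_0\le R^2+25R^2/4\le8R^2$.

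Now let $V_k\le16R^2$. Then $\|z_k-z^\star\|\le4R$ and $\|y_k\|\le8R/\kappa$, so $\|e_k\|\le16R/\kappa\le\lambda/2$. Moreover,

$$\|p_k-p^\star\|\le\|y_k\|+\kappa^{-1}\big(\|z_k-z^\star\|+\theta\|p_k-p^\star\|\big).$$

Since $\theta/\kappa\le1/128$, this gives $\|p_k-p^\star\|\le12.1R/\kappa$. Hence $\|x_k-z_0\|\le5R+12.1R/\kappa\le14R/\kappa$. $\square$

**Lemma B.2.** *Let $v_k=\frac\kappa4y_k-\frac{\kappa^2}8(z_k-z^\star)$, so that $\|v_k\|^2\le V_k$. If $x_k\in X$, then*

$$V_{k+1}\le V_k-\frac{\kappa^3\alpha}{16}\|u_k\|^2+2\alpha\langle\zeta_k,v_k\rangle+\alpha^2\|\zeta_k\|^2.$$

*Proof.* We drop the index $k$. By (wMVI), (2.1) and $z-x=u-e$,

$$\langle u,z-z^\star\rangle\ge\Big(1-\frac\rho\eta\Big)\|u\|^2-\langle u,e\rangle\ge\frac\kappa2\|u\|^2-\frac1{2\kappa}\|e\|^2.$$

Expand the first update in (B.1), using $\theta=\kappa^3/8$ and $2\theta^2\beta^2\le\beta\kappa^4/32$. This gives

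$$\|z_{k+1}-z^\star\|^2\le\|z-z^\star\|^2-\frac{3\beta\kappa^4}{32}\|u\|^2+\frac{\beta\kappa^2}8\|e\|^2-2\theta\beta\langle\zeta,z-z^\star\rangle+2\theta^2\beta^2\|\zeta\|^2.\tag{B.3}$$

Next, $y_{k+1}=y+\beta e-\Delta+\beta\zeta$ with $\Delta=P(c_{k+1})-P(c_k)$. The last update in (B.1) gives

$$\|\Delta\|^2\le2\theta^2\beta^2\kappa^{-2}\big(\|u\|^2+\|e\|^2\big).$$

Using (B.2) and $-2\langle y,\Delta\rangle\le\beta\kappa\|y\|^2+\|\Delta\|^2/(\beta\kappa)$, we obtain

$$\|y_{k+1}\|^2\le\|y\|^2-(\beta-3\beta^2)\|e\|^2+\Big(\frac1{\beta\kappa}+3\Big)\|\Delta\|^2+2\beta\langle\zeta,y\rangle+3\beta^2\|\zeta\|^2.$$

The term with $\Delta$ is at most $2\|\Delta\|^2/(\beta\kappa)\le\frac{\beta\kappa^3}{16}(\|u\|^2+\|e\|^2)$. Thus

$$\|y_{k+1}\|^2\le\|y\|^2-\frac\beta2\|e\|^2+\frac{\beta\kappa^3}{16}\|u\|^2+2\beta\langle\zeta,y\rangle+3\beta^2\|\zeta\|^2.\tag{B.4}$$

Add $\kappa^2/4$ times (B.4) to (B.3). The terms in $\|e\|^2$ cancel, and the coefficient of $\|u\|^2$ is at most $-\beta\kappa^4/16$. The terms linear in $\zeta$ sum to $2\alpha\langle\zeta,v\rangle$. The coefficient of $\|\zeta\|^2$ is $\beta^2(\kappa^6/32+3\kappa^2/4)\le\alpha^2$. $\square$

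**Proof of Theorem 2.1.** Let $\tau=\inf\{k:V_k>16R^2\}$ and

$$Y_k=\mathbf 1_{\{k<\tau\}}\big(2\alpha\langle\zeta_k,v_k\rangle+\alpha^2\|\zeta_k\|^2\big).$$

Write $\mathbb E_k$ for the expectation given the history before the call at $x_k$. The event $\{k<\tau\}$ and the vectors $e_k,v_k$ are determined by this history.

On $\{k<\tau\}$ we have $\|v_k\|\le4R$, and Lemma B.1 lets us apply Fact A.1 with $s=\eta S$. Since $\alpha\lambda\le R/4$,

$$|Y_k|\le9\alpha R\|\zeta_k\|\le14\alpha\lambda R,\qquad\mathbb E_kY_k\le\frac{5\alpha R\eta^2S^2}\lambda,\qquad\mathbb E_kY_k^2\le81\alpha^2R^2\eta^2S^2.$$

Set $\nu=1/(14\alpha\lambda R)=2h/(7R^2)$. Using $e^t\le1+t+t^2$ for $t\le1$,

$$\mathbb E_ke^{\nu Y_k}\le1+\Big(\frac5{14}+\frac{81}{196}\Big)\frac{\eta^2S^2}{\lambda^2}\le e^{h/K}.$$

So $\exp(\nu\sum_{j<k}Y_j-kh/K)$ is a nonnegative supermartingale. Ville's inequality gives

$$\Pr\Big(\max_{k\le K}\sum_{j<k}Y_j>8R^2\Big)\le e^{h-16h/7}\le e^{-h}.$$

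Outside this event, Lemmas B.1 and B.2 show that for all $k\le\min\{\tau,K\}$,

$$V_k+\frac{\kappa^3\alpha}{16}\sum_{j<k}\|u_j\|^2\le16R^2.$$

This forces $\tau>K$. Hence all the $x_k$ lie in $X$, and $\sum_{k<K}\|u_k\|^2\le2^{10}Rh\lambda/\kappa^3$. Dividing by $\eta^2K$ and inserting $\lambda$ gives (2.2). $\square$

## C Proofs for Section 3

We first identify a correct guess $a=(\kappa,\eta,R,S)$. Let $\kappa$ be the largest power of two with $4\kappa\le1-\rho L$, so that $\kappa>(1-\rho L)/8$. Choose grid values with

$$\eta L\in[1-3\kappa,1-2\kappa],\qquad R\in[D,2D),\qquad S\in[\sigma_\star,2\sigma_\star).$$

Such an $\eta$ exists because $2^\kappa\le1+\kappa\le(1-2\kappa)/(1-3\kappa)$. With these choices, (2.1) holds and $14R/\kappa\le R_\star$. Define

$$A^2=\frac{2^{15}RS}{\kappa^3\eta\sqrt{\pi_a}}.\tag{C.1}$$

The bound (3.2) follows from $1/\eta\le4L$ and $|l_1|\le(2+|\log_2L|)/\kappa$.

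**Proof of Lemma 3.3.** Choose $T_0\ge15$ so that the following hold for all $T\ge T_0$:

1. $m\pi_a\ge\log^2T$;
2. $21\sigma_\star T^{-1/3}\le\min\{R/\eta,\ AT^{-1/4}/2\}$;
3. $64R\sqrt{\log^5T/(\pi_aT)}\le\kappa\eta S$;
4. $R_\star+2H(1+R_\star)^p+A\log T\le T$.

*A good run.* By item 1, the run $(a,q)$ is executed. Its length is $K\ge\pi_aT/(4q)$, so

$$\sqrt{h/K}\le2q\mu^2/\sqrt{\pi_a}.$$

By Fact A.2 and item 2, we have $\eta\|g_0-G(z_0)\|\le R$ except with probability $e^{-m/8}$. Condition on such a $g_0$ and apply Theorem 2.1.

By item 3, the second term of (2.2) is at most the first. So, except with probability $e^{-qh_0}$, all points $x_k$ of this run lie in $\mathbb B(R_\star)$ and

$$\frac1K\sum_{k<K}\|G(x_k)+s_k\|^2\le\frac{2^{12}RS\,q\mu^2}{\kappa^3\eta\sqrt{\pi_a}}=\frac{A^2q\mu^2}8.$$

*A good candidate.* By Markov's inequality, at least half of the pairs of this run satisfy $\|G(x_k)+s_k\|\le A\sqrt q\,\mu/2$. Except with probability $2^{-m}$, one such pair $(\bar x,\bar s)$ is drawn. We have $\|\bar s\|\le H(1+R_\star)^p+A\log T$, so this pair belongs to $\mathcal C$ by item 4.

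*Selection.* The validation samples are fresh. Conditionally on $\mathcal C$, the bound of Fact A.2 therefore holds at all candidates, except with probability $(m^2+1)e^{-m/8}$. By item 2, the score (3.1) of $(\bar x,\bar s)$ is then at most

$$\tfrac12A\sqrt q\,\mu+\tfrac12A\mu+\mu\varphi(R_\star)\le\mu M_q.$$

Both terms of the score are nonnegative. The selected pair $(x,s)$ thus satisfies

$$\|\widehat G(x)+s\|\le\mu M_q,\qquad\|x-z_0\|\le\varphi^{-1}(M_q).$$

Since $s\in\partial r(x)$, adding the validation error at $x$ gives (3.3). The failure probabilities sum to at most $e^{-qh_0}+\delta_T$. $\square$

**Proof of Theorem 3.1.** Let $T\ge T_0$. Since $z^\star=\operatorname{prox}_r(z^\star-G(z^\star))$, we have

$$\|\operatorname{prox}_r(z_0)-z_0\|\le2D+\|G(z^\star)\|.$$

By item 4, the default pair therefore also satisfies $\|x-z_0\|+\|s\|\le T$. So on every outcome,

$$\operatorname{res}(z^{\rm out})\le W_T:=T+H(1+T)^p.$$

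Take $T$ large enough that also $\delta_T\le e^{-\log^2T}$ and $\log^2T\ge2p+2$.

(a) Apply Lemma 3.3 with the power of two $q\in[p+1,2p+2)$. This gives

$$\mathbb E\operatorname{res}(z^{\rm out})\le\mu M_q+21\sigma(M_q)T^{-1/3}+W_T\big(T^{-p-1}+\delta_T\big).$$

The number $\sigma(M_q)$ is finite and independent of $T$. The last term is $O(1/T)$.

(b) Let $b_q$ be the right-hand side of (3.3), and let $Q$ be the largest power of two not exceeding $\log^2T$. For every power of two $q\le Q$, Lemma 3.3 gives $\Pr(\operatorname{res}(z^{\rm out})>b_q)\le2e^{-q}$. Therefore

$$\mathbb E\operatorname{res}(z^{\rm out})\le b_1+\sum_{q=2,4,\dots,Q}2e^{-q/2}b_q+2e^{-Q}W_T.$$

If $\sigma\le C_\sigma e^\varphi$, then

$$b_q\le\sqrt q\,\big(A+\varphi(R_\star)\big)T^{-1/4}+21C_\sigma e^{A\sqrt q+\varphi(R_\star)}T^{-1/3}.$$

The claimed bound follows from

$$1+\sum_{q=2,4,\dots}2\sqrt q\,e^{-q/2}<3,\qquad\sum_{q=2,4,\dots}e^{A\sqrt q-q/2}<\infty,\qquad e^{-Q}W_T=O(1/T).$$

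Finally, suppose that $\Phi$ dominates $\mathcal F$. Take $\varphi(t)=t+\int_0^t\log\Phi(s+1)\,ds$. For $t\ge1$ we have $\varphi(t)\ge\log\Phi(t)$, so $\Phi\le\Phi(1)e^\varphi$ everywhere. This $\varphi$ covers every member of $\mathcal F$. $\square$

## D Proofs for Section 4

The notation of this appendix is independent of that of Appendices B and C.

### D.1 A hard fixed-point problem

For $v\in\mathbb R^N$, let $\operatorname{prog}(v)$ be the largest $j$ with $v_j>1/128$, or $0$ if there is none.

**Lemma D.1.** *For each $N\ge3$ there is a $315$-Lipschitz map $f:\mathbb R^N\to\mathbb R^N$ with $\|f\|\le1$ and the following properties.*

*(i) If $\operatorname{prog}(v)\le k$, then $f(v)=f(v_1,\dots,v_k,0,\dots,0)$, and $f(v)$ is supported on the first $k+3$ coordinates.*

*(ii) If $\operatorname{prog}(v)\le N-3$, then $\|v-f(v)\|\ge1/64$.*

*Proof.* Let $e_0=0$, and let $e_1,\dots,e_N$ be the standard basis. Let $\gamma$ be the piecewise linear path with $\gamma(j)=e_j$, extended by constants outside $[0,N]$. It is $\sqrt2$-Lipschitz, and $\|\gamma(t)\|\ge1/\sqrt2$ for $t\ge1$. Write $\Gamma$ for its image, and $d(w)=\operatorname{dist}(w,\Gamma)$.

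*A position along the path.* For $0\le j<N$, let $O_j$ be the convex open set of points at distance less than $1/8$ from the segment $[e_j,e_{j+1}]$. On $\bigcup_jO_j$, define

$$a_0(w)=(\tfrac12-\|w\|)_+,\qquad a_i(w)=(w_i-\tfrac18)_+\quad(i\ge1),\qquad\tau(w)=\frac{\sum_ii\,a_i(w)}{\sum_ia_i(w)}.$$

On $O_j$, only $a_j$ and $a_{j+1}$ can be nonzero, and their sum is at least $1/8$. Indeed, for $j\ge1$ one of $w_j,w_{j+1}$ exceeds $3/8$. For $j=0$ and $\|w-te_1\|<1/8$, we have $a_0\ge3/8-t$ and $a_1\ge t-1/4$.

Hence on $O_j$ the function $\tau=j+a_{j+1}/(a_j+a_{j+1})$ takes values in $[j,j+1]$. It is $8$-Lipschitz there, because its gradient has norm at most $1/(a_j+a_{j+1})$ almost everywhere.

*The map before thresholding.* For $d(w)<1/8$, set

$$f_0(w)=[3-32d(w)]_0^1\cdot\gamma\Big(\tau(w)+[9-192d(w)]_{-3}^3\Big).$$

Otherwise set $f_0(w)=0$. On each $O_j$, the Lipschitz constant of $f_0$ is at most $32+\sqrt2(8+192)<315$. Also, $f_0$ vanishes on the open set $\{d>3/32\}$. These open sets cover $\mathbb R^N$, so $f_0$ is $315$-Lipschitz.

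If $w$ is supported on the first $k$ coordinates, then $\tau(w)\le k$ whenever it is defined. So $f_0(w)$ is supported on the first $k+3$ coordinates.

*Displacement.* Let $w$ be supported on the first $N-3$ coordinates. We claim that $\|w-f_0(w)\|\ge1/32$. Let $\gamma(t)$, with $t\in[j,j+1]$ and $0\le j<N$, be a nearest point of $\Gamma$ to $w$. There are three cases.

- Suppose $d(w)\in[\frac1{32},\frac2{32}]$ or $d(w)\ge\frac3{32}$. Then $f_0(w)\in\Gamma$, so $\|w-f_0(w)\|\ge d(w)$.
- Suppose $d(w)\in(\frac2{32},\frac3{32})$. Then $f_0(w)$ is a multiple of $\gamma(\tau(w)-3)$. For $j=0$ it equals $0\in\Gamma$, and we conclude as before. For $j\ge1$ it is orthogonal to $\gamma(t)$, so $\|w-f_0(w)\|\ge1/\sqrt2-3/32$.
- Suppose $d(w)<\frac1{32}$. Then $j\le N-3$, since otherwise $\gamma(t)$ would be orthogonal to $w$ and of norm at least $1/\sqrt2$. So $f_0(w)=\gamma(\tau(w)+3)$ is orthogonal to $\gamma(t)$ and has norm at least $1/\sqrt2$. Hence $\|w-f_0(w)\|\ge1/\sqrt2-1/32$.

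*Thresholding.* Let $u(v)_i=(v_i-1/128)_+$ and $f=f_0\circ u$. The map $u$ is nonexpansive, so the Lipschitz bound and (i) follow.

The vector $f(v)$ is nonnegative and has at most two nonzero entries. Hence $\|u(f(v))-f(v)\|\le\sqrt2/128$. Under the hypothesis of (ii), the claim applies to $w=u(v)$ and gives

$$\|v-f(v)\|\ge\|u(v)-u(f(v))\|\ge\frac1{32}-\frac{\sqrt2}{128}\ge\frac1{64}.\qquad\square$$

### D.2 Two problems

Fix $T$, a scale $\omega\in(0,2^{-11}]$ and a radius $R\in[1,\infty]$. Set

$$\delta=6\omega^2,\qquad\nu=5\delta^2=180\omega^4,\qquad N=3T+3,\qquad n=N+\lceil4(T+1)(N+1)/\delta^2\rceil.$$

Let the columns of $U\in\mathbb R^{n\times N}$, together with a vector $e\in\mathbb R^n$, form a uniformly random orthonormal system. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^n$. For $x\in\mathbb R^n$ and $t\in\mathbb R$, define

$$\Psi(x)=\omega\,[3-\|x\|/\omega]_0^1\;Uf(U^\top x/\omega),\qquad\psi(t)=[R+2-t]_0^1,$$

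$$\ell(x)=\min\big\{1,\ \delta+\max\{\delta,\langle e,\Pi x\rangle\}\big\}.$$

The map $\Psi$ is $316$-Lipschitz. Its values have norm at most $\omega$ and are orthogonal to $e$, and it vanishes for $\|x\|\ge3\omega$. Our operators are

$$G_{\rm far}(x,t)=\Big(x-\psi(t)\Psi(x),\ \ \delta\,[t-R-3]_{-1}^1\Big),$$

$$G_{\rm near}(x,t)=\Big(x-\psi(t)\Psi(x)-\ell(x)e,\ \ [t-R]_0^1\Big).$$

Both are $320$-Lipschitz. For $R=\infty$ we have $\psi\equiv1$, and the last components are $-\delta$ and $0$, respectively.

**Lemma D.2.** *The operator $G_{\rm near}$ satisfies (wMVI) with $\rho=0$ at its zero $(e,0)$. For $R<\infty$, the operator $G_{\rm far}$ satisfies it at its zero $(0,R+3)$.*

*Proof.* Substitution shows that both points are zeros.

For $G_{\rm far}$, the Minty inner product is

$$\|x\|^2-\psi(t)\langle\Psi(x),x\rangle+\delta\,[t-R-3]_{-1}^1\,(t-R-3).$$

If $t\ge R+2$, it is nonnegative because $\psi(t)=0$. Otherwise it is at least $\|x\|^2-\omega\|x\|+\delta\ge0$.

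For $G_{\rm near}$, the inner product is

$$\langle x-\ell e,x-e\rangle-\psi(t)\langle\Psi(x),x\rangle+t\,[t-R]_0^1.$$

The last term is nonnegative. If $\|x\|\ge1$, the first term is at least $(\|x\|-\ell)(\|x\|-1)\ge0$. If $\|x\|\le1$ and $y=\langle e,x\rangle$, the first term is at least $(\ell-y)(1-y)\ge0$.

The middle term is nonzero only if $\|x\|\le3\omega$, and its size is then at most $3\omega^2$. In that region, $(\ell-y)(1-y)\ge\delta/2=3\omega^2$. $\square$

We give $G_{\rm far}$ the exact oracle. For $G_{\rm near}$, we draw $\xi\sim\mathrm{Bernoulli}(\nu)$ and return

$$G_{\rm near}(x,t)+\Big(\frac\xi\nu-1\Big)\Delta(t),\qquad\Delta(t)=\Big(-2\delta e,\ \ [t-R]_0^1-\delta[t-R-3]_{-1}^1\Big).$$

This oracle is unbiased, with variance at most $\|\Delta(t)\|^2/\nu$. The variance is thus at most $1$ for $t\le R$, and at most $2/\nu$ everywhere. If $\xi=0$ and $\langle e,\Pi x\rangle\le\delta$, the answer is exactly $G_{\rm far}(x,t)$.

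Composing the operators and oracles with $z\mapsto z/320$ makes them $1$-Lipschitz and leaves residuals unchanged. After this change of variables:

- for $R<\infty$, the far problem belongs to $\mathcal P(\sigma,320(R+3))$ for every $\sigma$;
- the near problem belongs to $\mathcal P(\sigma,320)$ if $R=\infty$ or $\sigma(R)^2\ge2/\nu$.

We continue in the unscaled variables, dividing the algorithm's queries and output by $320$.

**Lemma D.3.** *Run an algorithm with the exact answers $G_{\rm far}$. Let $(x^k,t^k)$, $k\le T$, be its queries, and let $(x^{T+1},t^{T+1})$ be its output. There is an event $\mathcal E$ of probability at least $3/4$, determined by $(U,e)$ and the algorithm's seed, on which*

$$\langle e,\Pi x^k\rangle\le\delta\quad\text{for all }k\le T+1,\qquad\|x^{T+1}-\Psi(x^{T+1})\|\ge\omega/64.$$

*Proof.* Consider a modified run. In its $k$th answer, the argument $U^\top x^k/\omega$ of $f$ is truncated to its first $3(k-1)$ coordinates. By Lemma D.1(i) and induction, $(x^k,t^k)$ in this run depends only on the seed and the first $3(k-1)$ columns of $U$.

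Condition on these. Each later column of $U$, and also $e$, is uniform on the unit sphere of a subspace of dimension at least $n-N$. For any such vector $v$, Markov's inequality gives

$$\Pr\big(|\langle v,x^k\rangle|>\delta\|x^k\|\big)\le\frac1{\delta^2(n-N)}.$$

Let $\mathcal E$ be the event that none of these at most $(T+1)(N+1)$ events occurs. By the choice of $n$, we have $\Pr(\mathcal E)\ge3/4$.

On $\mathcal E$, either $\|x^k\|\ge3\omega$, so that the cutoff in $\Psi$ vanishes, or $\operatorname{prog}(U^\top x^k/\omega)\le3(k-1)$, because $3\delta\le1/128$. In both cases the truncation has no effect. So the modified and true runs coincide, and the first claim follows.

If $\|x^{T+1}\|\le2\omega$, the progress of $U^\top x^{T+1}/\omega$ is at most $3T=N-3$. Applying $U^\top$ and Lemma D.1(ii) gives the second claim. If $\|x^{T+1}\|>2\omega$, the claim follows from $\|\Psi\|\le\omega$. $\square$

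Let $\mathcal Z$ be the event that all $T$ Bernoulli variables are zero. It has probability $(1-\nu)^T$ and is independent of $(U,e)$ and the seed. By induction on the queries, on $\mathcal E\cap\mathcal Z$ the run on the near problem coincides with the run in Lemma D.3.

The bounds below are averages over $(U,e)$. Each of them therefore holds for some fixed $(U,e)$, and so bounds $\operatorname{err}_T$ from below.

### D.3 Proof of Theorem 4.1

(a) Take $R=\infty$ and $\omega=(360T)^{-1/4}$. Then $\omega\le2^{-11}$ and $\nu=1/(2T)$, so $\Pr(\mathcal E\cap\mathcal Z)\ge3/8$. On this event, the residual of the output for the near problem is at least

$$\omega/64-2\delta\ge\omega/128.$$

Hence $\operatorname{err}_T(\sigma,320)\ge3\omega/1024\ge T^{-1/4}/2000$.

(b) For large $T$, take

$$\omega_T=\Big(\frac{\log T}{2880\,T}\Big)^{1/4},\qquad\text{so that}\qquad\nu_T=\frac{\log T}{16T},\qquad(1-\nu_T)^T\ge e^{-2\nu_TT}=T^{-1/8}.$$

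Let $R<\infty$. Since $\Pr(\mathcal E)\ge3/4$, at least one of the following two cases occurs.

*Case 1: $\Pr(\mathcal E,\ t^{T+1}\le R+1)\ge1/4$.* On this event $\psi(t^{T+1})=1$, so the residual for the far problem is at least $\omega_T/64$. Therefore

$$\operatorname{err}_T\big(\sigma,320(R+3)\big)\ge\frac{\omega_T}{256}\ge\frac1{2000}\Big(\frac{\log T}T\Big)^{1/4}\qquad\text{for every }\sigma.\tag{D.1}$$

*Case 2: $\Pr(\mathcal E,\ t^{T+1}>R+1)\ge1/2$.* On the intersection of this event with $\mathcal Z$, the last component of $G_{\rm near}$ at the output equals $1$. Therefore

$$\operatorname{err}_T(\sigma,320)\ge\tfrac12T^{-1/8}\qquad\text{for every $\sigma$ with }\sigma(R)^2\ge2/\nu_T.\tag{D.2}$$

Suppose that the conclusion of (b) fails for every $\sigma\in\mathcal F$ and every $D$. An undominated family is nonempty. So for each integer $R\ge1$, inequality (D.1) fails for all large $T$.

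For each $R$, choose such a budget $T_R\ge R+2$ with $\omega_{T_R}\le2^{-11}$. Then (D.2) holds for the pair $(R,T_R)$. Define the envelope

$$\Phi(t)=\max\big\{\sqrt{2/\nu_{T_R}}\ :\ R\in\mathbb Z,\ 1\le R\le t+1\big\}.$$

Since $\mathcal F$ is not dominated, some $\sigma\in\mathcal F$ has $\sup_t\sigma(t)/\Phi(t)=\infty$. This $\sigma$ is bounded on bounded intervals, so there are $t_j\to\infty$ with $\sigma(t_j)\ge\Phi(t_j)$. For $R_j=\lceil t_j\rceil$, we get

$$\sigma(R_j)\ge\sigma(t_j)\ge\Phi(t_j)\ge\sqrt{2/\nu_{T_{R_j}}}.$$

By (D.2), $\operatorname{err}_T(\sigma,320)\ge\frac12T^{-1/8}$ along the sequence $T=T_{R_j}\to\infty$. The limit superior in (b) is then infinite for this $\sigma$ and $D=320$, which is a contradiction. $\square$
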